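# History based policies learn to control Markov decision processes from random features in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing the state of a Markov decision process (MDP) through a feature map makes it partially observable, and memory is widely believed to repair the damage. We prove this for generic features. Take any MDP with $n$ states, and let the agent see only a fixed random label of the current state, from an alphabet whose size does not depend on $n$. For any $\beta>0$, Q-learning with a small recurrent memory reaches the optimal value of the *fully observed* MDP in time $\tilde O(n^{1+\beta})$, times a polynomial in the other parameters. It loses only $\epsilon$ and the value that depends on very unlikely transitions. It knows neither the model nor the labelling, and no mixing, rank, decodability or cycle condition is assumed. We also show that the loss from unlikely transitions is unavoidable, that a nearly optimal alphabet suffices for sparse MDPs, and that frame stacking can fail where the recurrent memory succeeds.

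## 1 Introduction

Reinforcement learning (RL) agents usually act on features of the state. A feature map merges states, so the agent faces a partially observable MDP (POMDP) even when the environment is Markov. The usual remedies are stacked frames [1] and recurrent networks [2].

Patil, Mahajan and Precup [3] set out to explain why these remedies work. They gave a four-state example in which hand-built codebooks let a controller with memory recover the state from one bit per step, and they sought to learn such abstractions without a model. Their results bound the loss of a given abstraction by its approximate information state (AIS) errors [4], and concern the convergence of a policy gradient method to a local optimum. This leaves open when a good history-based abstraction exists and whether it can be found efficiently. General POMDP theory does not answer these questions, because learning from adversarially chosen features takes exponentially many episodes [5].

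In this paper we show that the phenomenon in the example is typical, needs no codebook design, and can be learnt almost as cheaply, in terms of $n$, as the fully observed problem.

> **Main result (Corollary 1).** Fix any MDP with $n$ states, $A$ actions and effective horizon $H$. Let $J_b^\star$ be its optimal normalised value when transitions of probability below $1/b$ end the episode without reward. Put $L=\lceil 50AbH/\epsilon\rceil$ and give each state an independent uniform label from $k\ge L^{33/\beta}$ values. From labels alone, Algorithm 1 learns a policy of expected value at least $J_b^\star-\epsilon$ within $n^{1+\beta}L^{21}\lceil\ln n\rceil^2$ episodes.

Here $n$ may be exponential in $H$, so each label may be shared by exponentially many states. If each state–action pair has at most $d$ successors, the benchmark becomes the true optimum. In that case $O(dH\log^2 n/\epsilon)$ labels suffice and $\Omega(dH/\epsilon)$ are necessary. To our knowledge, this is the first polynomial-time RL guarantee for arbitrary stochastic dynamics observed through far fewer labels than states.

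Section 2 sets up the problem. Section 3 defines the memory and shows that it identifies the state along the trajectories of a fixed policy. Section 4 builds a learning algorithm on this property, and Section 5 gives lower bounds. Sections 6 and 7 discuss related work and open problems. Proofs are in the appendix.

## 2 Background and Motivation

Consider an MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $n\ge2$ states, $A\ge2$ actions, rewards in $[0,1]$ and start state $s_1$. Let $H=1/(1-\gamma)$. We use the normalised value $J(\pi)=(1-\gamma)V^\pi(s_1)$, whose optimum is $J^\star$.

The agent learns in episodes that begin at $s_1$. After each action it stops with probability $1-\gamma$, and it records the reward $R$ of the step at which it stops. An episode therefore has expected length $H$, and $\mathbb E^\pi[R]=J(\pi)$. In state $s$ the agent sees only $\phi(s)$, where $\phi$ maps $\mathcal S$ to a countable set.

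**Definition 1.** A random feature map $\phi$ is *$k$-generic* if the values $\phi(s)$ are independent and $\mathbb P(\phi(s)=z)\le1/k$ for all $s$ and $z$.

The map is drawn once, after the MDP is fixed, and stays the same in all episodes. Examples are a uniform hash, any given features with $\log_2k$ random bits appended, and real features that are perturbed once by Gaussian noise and then finely quantised.

**Definition 2.** For $b\ge1$, a transition is *surprising* if its probability is below $1/b$. The *pruned value* is
$$J_b^\star=\max_\pi\ \mathbb E^\pi\big[R\,\mathbf 1\{\text{the episode has no surprising transition}\}\big].$$

This is the optimal value of a fully observed MDP, so a stationary deterministic policy attains it. If the MDP has *out-degree* at most $d$, meaning that each $P(\cdot|s,a)$ has at most $d$ nonzero entries, then $J^\star-J_b^\star\le dH/b$. If each $P(\cdot|s,a)$ has entropy at most $h$, Markov's inequality gives $J^\star-J_b^\star\le hH/\ln b$.

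A controller that knows $P$ and $\phi$ can track the state, because the likely successors of a state usually have distinct labels. A learner has a harder task. To avoid a cost exponential in $H$, it must recognise when different histories end in the same state. There are three obstacles.

1. Short cycles fill any fixed window with repeated labels, which say little about the state.
2. The learner's policy depends on $\phi$, so it will find the places where labels collide.
3. Dense parts of the MDP can emit any label string, and so imitate any other part.

The AIS conditions of [3] cannot capture the benefit of memory here. They are imposed on every history, so giving each state the feature of one history that ends there yields a memoryless abstraction with the same errors. We instead ask for accuracy only at the memory states that one good policy reaches, but we require it however the learner reaches them.

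## 3 Decoding bounds for history-based feature abstraction

### 3.1 A cache memory

Fix an integer $m\ge1$. The agent keeps a *cache* of feature–action pairs, which is empty at the start of each episode. If the current feature is in the cache, the agent plays the action stored with it. Otherwise an *epoch* occurs: the agent empties the cache if it already holds $m$ pairs, chooses an action, and stores the new pair.

Write $Y_t$, $z_t$ and $a_t$ for the hidden state, feature and action at epoch $t$. Let
$$p_t=m\lfloor (t-1)/m\rfloor+1,\qquad q_t=\max\{1,p_t-m\}.$$
Epochs fall into blocks of length $m$, and $p_t$ begins the current block. After epoch $t$ the cache is $\mathcal C_t=\{(z_i,a_i):p_t\le i\le t\}$. If a block begins at $p$, the features $z_p,\dots,z_{p+m}$ are distinct.

The agent's memory is the *node*
$$W_t=(t;\,z_{q_t},a_{q_t},\dots,z_{t-1},a_{t-1},z_t),$$
which holds at most $2m$ features. It is recursively updatable in the sense of [3]. It does not change while the agent circles among cached features.

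**Definition 3.** A *cache policy* follows the rule above. At epoch $t$, as a deterministic function of $(z_1,a_1,\dots,z_t)$, it either chooses $a_t$ or *quits*, that is, plays a default action for the rest of the episode. We say that an episode *visits* $w$, and write $W_t=w$, if epoch $t$ occurs with node $w$ and the policy has not quit at or before that epoch.

### 3.2 Decodable nodes

Fix a stationary deterministic policy $\pi$, and run it through the same memory with true states in place of features. This produces a Markov chain of *ideal nodes* $\xi=(t;x_{q_t},\dots,x_t)$, which does not involve $\phi$.

Start $\pi$ at $x_t$. Let $e(x|\xi)$ be the probability that it leaves $\{x_{p_t},\dots,x_t\}$ before stopping, and leaves to $x$. The next ideal node is then denoted by $\xi x$. Let $\rho(\xi)$ be the expectation of $R$ times the indicator that it stops before leaving.

Call $\xi$ *$\theta$-likely* if each step $x_i\to x_{i+1}$ with $q_t\le i<t$ has exit probability at least $\theta$. Write $\phi(\xi)$ for the node with features $\phi(x_i)$ and actions $\pi(x_i)$.

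**Definition 4.** An ideal node $\xi$ is *$(\delta,\tau)$-decodable* for $\phi$ if $\phi$ is injective on the states of $\xi$ and, with $w=\phi(\xi)$, every cache policy $\mu$ satisfies
$$\mathbb P^\mu(W_t=w,\ Y_t\ne x_t)\ \le\ \delta\,\mathbb P^\mu(W_t=w)+\tau. \tag{1}$$

In (1) the map $\phi$ is fixed, and $\mu$ may depend on it.

**Theorem 1.** *Let $\phi$ be $k$-generic, and let $\xi$ be an ideal node with $j$ distinct states.*

*(a) In any MDP, if $\xi$ is $\theta$-likely, $\delta\in(0,1]$ and $\tau>0$, then $\xi$ fails to be $(\delta,\tau)$-decodable with probability at most*
$$\frac{j^2}{2k}+\frac{4j}{k\theta^2\delta}+\frac n\tau\Big(\frac jk\Big)^{m+1}.$$

*(b) If the out-degree is at most $d$, then $\xi$ fails to be $(0,0)$-decodable with probability at most*
$$\frac{6m^2d}{k}+n\Big(\frac{6md}{k}\Big)^m.$$

Proof in Appendix A.

The number of states enters only against a factor that decays exponentially in $m$. A logarithmic memory therefore removes all dependence of the alphabet on $n$ in part (a). That part uses only $(3m+1)$-wise independence, so $\phi$ may be a hash function described by $O(m\log(nk))$ bits.

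## 4 Reinforcement learning with generic features

### 4.1 Q-learning algorithm

The algorithm is optimistic Q-learning on nodes, with one addition. Each node–action pair retains only the successors seen in its first $B$ visits. This keeps optimism from drawing the agent into the many label strings that dense transitions can generate.

> **Algorithm 1: Cache Q-learning**
>
> **Parameters.** Given $m,b\ge1$ and $\epsilon\in(0,1]$, set
> $$L=\lceil50AbH/\epsilon\rceil,\quad B=L^3,\quad N=m\lceil\ln n\rceil L^9,\quad K=NnL^{8m+4}.$$
> On first use, a pair $(w,a)$ receives $Q(w,a)=1$, an empty set $\Gamma(w,a)$ and an empty batch. Write $V(w)=\max_aQ(w,a)$.
>
> **In each of $K$ episodes,** on visiting node $w$ at epoch $t$:
>
> 1. Choose $a\in\arg\max Q(w,\cdot)$, breaking ties in a fixed order. Follow the cache until the episode stops, or until a new epoch occurs with feature $z$ and node $w'$.
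> 2. If this is one of the first $B$ visits to $(w,a)$, add $z$ (if any) to $\Gamma(w,a)$, set the target $g=0$, and quit.
> 3. Otherwise:
>    - If the episode stopped, set $g=R$.
>    - If $z\in\Gamma(w,a)$ and $t<L$, set $g=V(w')$ and go on to visit $w'$.
>    - In all other cases, set $g=0$ and quit.
>
>    Add $g$ to the batch of $(w,a)$. If the batch now has $N$ entries, replace $Q(w,a)$ by the smaller of $Q(w,a)$ and their mean, and empty the batch.
>
> **Output** the policy $\hat\mu$ used in a uniformly random episode.

An update at epoch $t$ affects no later epoch of the same episode. Each episode therefore follows a cache policy determined by the tables at its start. Each step takes $O(A+m)$ dictionary operations.

### 4.2 Convergence analysis

The next theorem assumes nothing about the nodes that the comparator does not reach. They may be aliased arbitrarily.

**Theorem 2.** *Let $\pi$ attain $J_b^\star$, and let $\phi$ be any random feature map drawn before learning. Suppose that each $L^{-2}$-likely ideal node of $\pi$ with $t\le L$ fails to be $(L^{-2},L^{-4}/K)$-decodable with probability at most $\zeta$. Then*
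$$\mathbb E\,J(\hat\mu)\ \ge\ J_b^\star-H\zeta-\epsilon/2 .$$

Proof in Appendix B.

**Corollary 1 (arbitrary MDPs).** *Let $\beta\in(0,1]$ and $m=\lceil\beta\ln n/(8\ln L)\rceil$. If $\phi$ is $k$-generic with $k\ge L^{33/\beta}$, then*
$$\mathbb E\,J(\hat\mu)\ge J_b^\star-\epsilon\qquad\text{and}\qquad K\le n^{1+\beta}L^{21}\lceil\ln n\rceil^2 .$$

**Corollary 2 (sparse MDPs).** *Suppose the out-degree is at most $d$. Let $b=4dH/\epsilon$ and $m=1+\lceil\ln n/\ln(8H/\epsilon)\rceil$. If $\phi$ is $k$-generic with $k\ge48m^2dH/\epsilon$, then*
$$\mathbb E\,J(\hat\mu)\ge J^\star-\epsilon\qquad\text{and}\qquad K\le m\lceil\ln n\rceil\,L^{29}\,n^{1+8\ln L/\ln(8H/\epsilon)}.$$
*This is polynomial whenever $A$ and $d$ are at most polynomial in $H/\epsilon$.*

Proofs in Appendix C.

Expectations are over both $\phi$ and the run. Since $J(\hat\mu)\le J^\star$, Markov's inequality turns any bound on $J^\star-\mathbb EJ(\hat\mu)$ into a high-probability guarantee.

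Linear dependence on $n$ is needed even with full observation. If $H\ge\log_2n$ and the reward lies at an unknown absorbing leaf of a binary decision tree, finding it takes $\Omega(n)$ episodes.

## 5 Lower bounds

Let $P_0$ be a finite Markov chain started at $s_1$, and let $c$ assign a bit to each of its states. The *guarded chain* $M(P_0,c)$ is an MDP with actions $0$ and $1$. In state $s$, action $c(s)$ earns reward 1 and moves according to $P_0$. The other action earns 0 and leads to an absorbing state without reward. Thus $J^\star=1$, and $J^\star-J_b^\star$ is the probability that $P_0$ makes a surprising transition before stopping.

The *loss* of a class of feature-based policies is $\mathbb E[J^\star-\sup_\mu J(\mu)]$. The supremum is taken after $\phi$ is drawn, so these policies know both the model and the features.

**Theorem 3.** *Let $H\ge2$.*

*(a) For every $P_0$, every $b\ge1$ and every random $\phi$ with at most $k$ values, there is a $c$ for which history-based policies lose at least*
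$$\tfrac12(J^\star-J_b^\star)-\tfrac H2\sqrt{k/b}.$$

*(b) Let $\phi$ have independent uniform values in a set of size $k$. For every even $d$ with $2\le d\le k$, there is a guarded chain of out-degree $d$ on which history-based policies lose at least $\frac1{16}\min\{1,dH/(16k)\}$.*

*(c) Let $h\le H$ be an integer with $2^h\ge4k^2$. For every random $\phi$ with at most $k$ values on $3\cdot2^h$ states, there is a guarded chain of out-degree two with the following property. Policies that use only the time, the current feature and the preceding $\lfloor H\rfloor$ steps lose at least $1/768$.*

Proof in Appendix D.

Part (a) shows that, for every underlying chain, the pruning loss in Corollary 1 is unavoidable up to a factor of two and a polynomial change in $b$. Part (b) shows that the alphabet in Corollary 2 is optimal up to a factor $O(\log^2n)$.

Part (c) separates recurrent memory from frame stacking, and hence from memoryless policies. Fix a small $\epsilon$, let $H$ be large, and take $k=\lceil1536H/\epsilon\rceil$ and the least admissible $h$. Corollary 2 then applies with $m\le4$. A counter and eight stored features, with their actions, give loss $\epsilon$ in polynomial time, while a window of $\lfloor H\rfloor$ frames cannot get below $1/768$.

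## 6 Related Work

### 6.1 Efficient learning of POMDPs

Computationally efficient algorithms are known for deterministic hidden dynamics [6,7], and for states that can be decoded from a short window [8]. Theorem 3(c) shows that no short window suffices in our setting.

Observable POMDPs can be learnt in quasi-polynomial time [9], but observability requires at least as many observations as states. A recent planner [10] needs only a one-step decoder with success probability $\rho$. The exponent of its running time grows as $1/\rho$, and here $\rho\le k/n$. Multi-step revealing POMDPs allow few observations, but the algorithm of [11] needs a rank condition and is not computationally efficient.

### 6.2 Automata and hidden Markov models with random labels

The model of an adversarial graph with random labels is that of Freund et al. [12], who predict the outputs of deterministic automata with binary labels. The closest stochastic result is by Sharan et al. [13]. They learn uncontrolled hidden Markov models with random emissions when the transitions are sparse, well conditioned and have little mass on short cycles. Bhaskara et al. [14] treat a smoothed version.

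We allow control and require exploration, and we impose none of these transition conditions. Our goal differs, since we compete with a value and do not recover parameters. The idea that two paths which never meet should emit different strings is central to [13], and goes back to the analysis of trellis codes [15].

### 6.3 Algorithmic ingredients

Eberhard, Vernade and Muehlebach [16] keep an action fixed until the feature changes, in order to learn reactive policies. This resembles our cache with $m=1$. Emptying a full cache is the flush-when-full rule from paging [17]. Batched optimistic updates come from delayed Q-learning [18], and sampled successor sets come from sparse sampling [19]. The telescoping argument follows [20], and has been used without a Markov property in [21]. What is new is the policy-uniform bound of Theorem 1 and its combination with optimism along a single comparator.

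## 7 Conclusion and future work

Generic features lose little that a recurrent agent cannot recover, and recovering it costs only a factor $n^\beta$ in the dependence on $n$. The alphabet needed is governed by the horizon, the number of actions and the predictability of transitions, rather than by the number of states.

The polynomial exponents are large and we have not optimised them. The analysis uses resets, gives no sample complexity below $n$, and does not cover networks trained by gradient descent. It would be interesting to know whether the factor $n^\beta$ is necessary, and whether the results extend to a single trajectory.

# Appendix

## A Proof for Theorem 1

**A factorisation.** Let $w$ be any node of epoch $t$, and write $q=q_t$. Since $q$ begins a block, $w$ determines the caches $\mathcal C_q,\dots,\mathcal C_{t-1}$.

For $q\le i<t$, let $G_i(y,y')$ be the probability that, starting at $y$ with cache $\mathcal C_i$, the next epoch occurs and is at $y'$. Set it to zero unless $\phi(y)=z_i$ and $\phi(y')=z_{i+1}$. These matrices do not depend on the policy. For every cache policy $\mu$,
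$$\mathbb P^\mu(W_t=w,\ Y_t=y)=[\nu G_q\cdots G_{t-1}](y). \tag{2}$$
Here $\nu(y)$ is the probability that epoch $q$ occurs at $y$ with feature $z_q$, after a past for which $\mu$ would answer $z_q,\dots,z_t$ with $a_q,\dots,a_{t-1}$ and would not quit. The vector $\nu$ has total mass at most one. If $q=1$, it is supported on $s_1$.

**Setup.** Let $X$ be the set of states of $\xi$, so that $j=|X|\le2m$. The map $\phi$ fails to be injective on $X$ with probability at most $j^2/(2k)$. Condition on an injective value of $\phi|_X$. This fixes $w=\phi(\xi)$ and $\Phi=\phi(X)$. The features outside $X$ remain independent, and each lies in $\Phi$ with probability at most $\lambda=j/k$.

For $q\le i<t$, define
$$D_i=\sum_{y_{i+1}\ne x_{i+1},\,\dots,\,y_t\ne x_t}G_i(x_i,y_{i+1})\,G_{i+1}(y_{i+1},y_{i+2})\cdots G_{t-1}(y_{t-1},y_t).$$
Let $F=0$ if $q=1$, and otherwise let
$$F=\sum_{y_q\ne x_q,\,\dots,\,y_t\ne x_t}G_q(y_q,y_{q+1})\cdots G_{t-1}(y_{t-1},y_t).$$

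Put $\omega_i=[\nu G_q\cdots G_{i-1}](x_i)$. Split the paths in (2) according to the last epoch $i$ at which $y_i=x_i$. If $q=1$, such an epoch always exists. This gives
$$\mathbb P^\mu(W_t=w,\ Y_t\neq x_t)\le\sum_{i=q}^{t-1}\omega_iD_i+F. \tag{3}$$

We use one fact repeatedly. If $\phi(y_l)=\phi(x_l)$ and $y_l\ne x_l$, then $y_l\notin X$, by injectivity.

**Part (a).** While the state stays in $\{x_{p_i},\dots,x_i\}$, the cache $\mathcal C_i$ plays $\pi$. By injectivity, $\phi(x_{i+1})$ is not in that cache. Hence $G_i(x_i,x_{i+1})\ge\theta$, and so
$$\omega_i\le\theta^{-(t-i)}\omega_t\le\theta^{-(t-i)}\,\mathbb P^\mu(W_t=w).$$
By (3), inequality (1) holds for all $\mu$ simultaneously as soon as
$$D:=\sum_{i=q}^{t-1}\theta^{-(t-i)}D_i\le\delta\qquad\text{and}\qquad F\le\tau.$$

The quantity $D_i$ is the success probability of the following experiment. Start at $x_i$ and play the caches $\mathcal C_i,\dots,\mathcal C_{t-1}$ in turn. Fail if the episode stops early, or if some epoch $l$ has a feature other than $z_l$ or has state $x_l$.

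Reveal the feature of a state outside $X$ only when the experiment first reaches it. Each such feature lies in $\Phi$ with conditional probability at most $\lambda$, and success requires all of them to do so.

On success, the states $y_{i+1},\dots,y_t$ lie outside $X$. They belong to at most two blocks, and features within a block are distinct. So at least $\lceil(t-i)/2\rceil$ features are revealed, and
$$\mathbb ED_i\le\lambda^{\lceil(t-i)/2\rceil}.$$

If $q>1$, apply the same argument from each starting state $y_q\notin X$. The states $y_q,\dots,y_{q+m}$ are distinct and lie outside $X$, so $\mathbb EF\le n\lambda^{m+1}$. Each of these bounds involves only $X$ and the first $m+1$ revealed states, so $(3m+1)$-wise independence suffices.

We may assume $\lambda/\theta^2\le1/2$, since otherwise the claimed bound exceeds one. Then
$$\mathbb ED\le2\sum_{l\ge1}(\lambda/\theta^2)^l\le4\lambda/\theta^2.$$
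Markov's inequality, applied to $D$ and to $F$, completes the proof.

**Part (b).** Define $\psi(\phi(x))=\pi(x)$ for $x\in X$. A trajectory that contributes to $D_i$ or $F$ sees only features in $\Phi$, plays $\psi(\phi(s))$ in each state $s$, and ends outside $X$.

Call a state *open* if it lies outside $X$ and its feature is in $\Phi$. The set $X$ has at most $2md$ successors under $\pi$. With probability at least $1-4m^2d/k$, none of them is open. In that case no contributing trajectory can leave $X$. Every $D_i$ then vanishes, and a trajectory contributing to $F$ consists of open states only, at least $m+1$ of which are distinct.

From a given open state, explore open states breadth-first under $\psi$, revealing features one at a time. To find $m+1$ open states, $m$ of the next $md$ revealed states must be open. This has probability at most
$$\binom{md}{m}\lambda^m\le(6md/k)^m.$$
Sum over the $n$ starting states, and add the probability of non-injectivity, which is at most $2m^2/k$. Outside these events, the right side of (3) is zero. ∎

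## B Proof for Theorem 2

Note that $L\ge100$ and $bH/L\le\epsilon/100$. Set
$$\theta=\delta=L^{-2},\qquad\tau=L^{-4}/K,\qquad\alpha=L^{-4}.$$
Let $R_i$ be the reward of episode $i$, and let $V_i$ be the value of $V(W_1)$ at its start. Then $\mathbb EJ(\hat\mu)=\frac1K\sum_i\mathbb ER_i$. The theorem follows by combining the two lemmas below, since $4/L\le\epsilon/4$.

**Lemma 1.** *For every $\phi$, we have $\frac1K\sum_i\mathbb E[V_i-R_i]\le4/L$.*

*Proof.* Suppose an episode visits $(W_1,a_1),\dots,(W_\ell,a_\ell)$, with targets $g_1,\dots,g_\ell$. Then $g_t=Q(W_{t+1},a_{t+1})$ for $t<\ell$, and $g_\ell\le R_i$. Hence
$$V_i-R_i\le\sum_{t\le\ell}\big(Q(W_t,a_t)-g_t\big),$$
where $Q$ is read before it is updated. Every term is at most one.

Consider all the terms that belong to one pair. A completed batch contributes at most $N$ times the resulting decrease in $Q$, and the total decrease is at most one. The first $B$ visits and the final incomplete batch contribute at most $B+N$. So each pair contributes at most $3N$ over the whole run.

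For a node $w$ of epoch $t$, define the likelihood
$$\Lambda_w(y)=\mathbf 1\{\phi(y)=z_{q_t}\}\,[G_{q_t}\cdots G_{t-1}\mathbf 1](y).$$
Call $w$ *common* if $\max_y\Lambda_w(y)\ge\sigma$, where $\sigma=L^{-2}B^{-2m}$.

For fixed $t$, $y$ and actions, these likelihoods sum to at most one over all feature sequences. So there are at most $nLA^{2m}/\sigma\le nL^{8m+3}$ pairs whose node is common and has $t\le L$. Together they contribute at most $3NnL^{8m+3}=3K/L$.

Now fix an episode and an epoch $t\le L$. Condition on everything up to epoch $q_t$, including the hidden state $y$ there. The policy is deterministic and each set $\Gamma$ has at most $B$ elements, so at most $B^{2m}$ nodes can be visited at epoch $t$. Each is visited with probability at most $\Lambda_w(y)$.

An uncommon node is therefore visited at epoch $t$ with probability at most $B^{2m}\sigma=L^{-2}$. Summing over epochs and episodes, uncommon nodes contribute at most $K/L$ in expectation. ∎

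**Lemma 2.** *For every $i$, we have $\mathbb EV_i\ge J_b^\star-H\zeta-\epsilon/4$.*

*Proof.* The proof has three steps.

*Step 1: samples at a decodable node.* Fix $\phi$ and a $\theta$-likely, $(\delta,\tau)$-decodable ideal node $\xi$ with $t\le L$. Let $w=\phi(\xi)$ and $a=\pi(x_t)$.

Call an episode *faint* if, given the earlier episodes, it visits $w$ with probability below $\tau/\delta=L^{-2}/K$. In any other episode, (1) gives
$$\mathbb P(Y_t\ne x_t\mid W_t=w,\ \text{earlier episodes})\le2\delta.$$

List the visits to $(w,a)$ that occur in episodes which are not faint. For each listed visit, define:

- $I_x=1$ if $Y_t=x_t$ and the trajectory then leaves $\{x_{p_t},\dots,x_t\}$ to $x$ before stopping, and $I_x=0$ otherwise;
- $I_0=R$ if $Y_t=x_t$ and the episode stops before leaving that set, and $I_0=0$ otherwise.

Extend the list to an infinite one with independent samples of $\pi$ started at $x_t$.

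The earlier episodes determine whether an episode is faint, whether it would choose $a$ at $w$, and the list so far. Inside $\{x_{p_t},\dots,x_t\}$ the cache plays $\pi$. So, given the preceding entries of the list, $I_x$ has mean at least $(1-2\delta)e(x|\xi)$, and $I_0$ has mean at least $(1-2\delta)\rho(\xi)$.

Call such a node *sound* if the following three conditions hold. All other ideal nodes are unsound.

- **(S1)** No faint episode visits $w$.
- **(S2)** For every $x$ with $e(x|\xi)\ge\theta$, one of the first $B$ entries has $I_x=1$.
- **(S3)** In each of the next $K$ groups of $N$ entries, the mean of $I_0$ is at least $(1-2\delta)\rho(\xi)-\alpha$. For every $x$ with $e(x|\xi)\ge\theta$, the mean of $I_x$ is at least $(1-2\delta)e(x|\xi)-\alpha$.

Condition (S1) fails with probability at most $L^{-2}$. Condition (S2) fails with probability at most
$$\theta^{-1}(1-\theta/2)^B\le L^2e^{-L/2}\le L^{-2}.$$

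For (S3) we use the Azuma–Hoeffding inequality. If $N$ variables in $[0,1]$ each have conditional mean at least $v$, their average is below $v-\alpha$ with probability at most $e^{-2N\alpha^2}$. With $u=m\lceil\ln n\rceil$, condition (S3) thus fails with probability at most $2KL^2e^{-2Lu}$. This is at most $L^{-2}$, because
$$2KL^4=2unL^{8m+17}\le e^{2u}L^{25u}\le e^{2Lu}.$$

Averaging over $\phi$, each $\theta$-likely ideal node with $t\le L$ is unsound with probability at most $\zeta+3L^{-2}$.

*Step 2: optimism at sound nodes.* Set $U(\xi)=0$ if $\xi$ is unsound, and otherwise set
$$U(\xi)=\rho(\xi)+\sum_xe(x|\xi)\,U(\xi x).$$
Then $U\in[0,1]$. Let $\Delta=4L^{-2}$. We claim that for every sound $\xi$ of epoch $t$, throughout the run,
$$V(\phi(\xi))\ge U(\xi)-(L-t+1)\Delta. \tag{4}$$

We use backward induction on $t$. Let $\mathcal X$ be the set of $x$ for which $\xi x$ is sound; it is empty if $t=L$. For $x\in\mathcal X$, put $v_x=\max\{0,\,U(\xi x)-(L-t)\Delta\}$.

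Take $x\in\mathcal X$. Since $\xi x$ is $\theta$-likely, $e(x|\xi)\ge\theta$. Since $\phi$ is injective on the states of $\xi x$, a visit with $I_x=1$ leads to the node $\phi(\xi x)$. By (S1), the list contains every actual visit to $(w,a)$. So (S2) puts $\phi(x)$ in $\Gamma(w,a)$ before the first batch begins.

By the induction hypothesis, every target in a batch of $(w,a)$ is therefore at least $I_0+\sum_{x\in\mathcal X}I_xv_x$. Since $|\mathcal X|\le1/\theta$, condition (S3) shows that every batch mean is at least
$$(1-2\delta)\Big(\rho(\xi)+\sum_{x\in\mathcal X}e(x|\xi)v_x\Big)-\alpha(1+1/\theta)\ \ge\ U(\xi)-(L-t)\Delta-\Delta.$$
The value $Q(w,a)$ is always either 1 or a batch mean, which proves (4).

Let $\xi_1$ be the initial ideal node. It follows that $V_i\ge U(\xi_1)-4/L$. This is also true when $\xi_1$ is unsound.

*Step 3: the comparator rarely meets an unsound node.* Run one episode of $\pi$, independently of $\phi$ and of everything above. Given the set of sound nodes, $U(\xi_1)$ is the expectation of this episode's reward times the indicator that all its ideal nodes are sound.

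The episode has at most $H$ epochs in expectation. If it has no surprising transition but meets an unsound node, then one of three events occurs.

- It reaches epoch $L+1$. This has probability at most $\gamma^L\le H/L$.
- At some epoch $t\le L$, it exits by an unsurprising transition to a state $x$ with $e(x|\xi)<\theta$. At each epoch there are at most $Lb$ such states, so this has probability at most $HLb\theta=Hb/L$.
- It meets a $\theta$-likely unsound node with $t\le L$. By independence and Step 1, this has probability at most $H(\zeta+3L^{-2})$.

Therefore
$$\mathbb EV_i\ge J_b^\star-H\zeta-\frac{4+H+Hb+3H/L}{L}\ge J_b^\star-H\zeta-\epsilon/4.\qquad∎$$

## C Proofs for Corollaries 1 and 2

**Corollary 1.** We have $n^\beta\le L^{8m}\le n^\beta L^8$ and $m\le\lceil\ln n\rceil$. Hence
$$K=m\lceil\ln n\rceil\,nL^{8m+13}\le n^{1+\beta}L^{21}\lceil\ln n\rceil^2\le2n^3L^{21}.$$
Since $k/L\ge L^{32/\beta}$, we also have $(k/L)^{m+1}\ge n^4L^{32}$. A node with $t\le L$ has $j\le L$ states, so Theorem 1(a) allows us to take
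$$\zeta=\frac{L^2}{2k}+\frac{4L^7}{k}+nKL^4\Big(\frac Lk\Big)^{m+1}\le3L^{-7}.$$
Thus $H\zeta\le\epsilon/2$, and Theorem 2 gives the result. ∎

**Corollary 2.** The choice of $b$ gives $J_b^\star\ge J^\star-\epsilon/4$. The choice of $k$ gives $6md/k\le6m^2d/k\le\epsilon/(8H)$, and the choice of $m$ gives $(8H/\epsilon)^{m-1}\ge n$.

So each term in Theorem 1(b) is at most $\epsilon/(8H)$, and $H\zeta\le\epsilon/4$. Theorem 2 gives the bound on the value. The bound on $K$ follows from $m\le2+\ln n/\ln(8H/\epsilon)$. ∎

## D Proof for Theorem 3

Couple an episode with a run of $P_0$ that has the same stopping time. The policy's *proposal* at a step is the action it would take there if all its earlier actions had been correct. The reward is zero exactly when some proposal is wrong.

**Lemma 3.** *Let $p(y)\ge0$ be weights, let $f$ take at most $\kappa$ values, and let the bits $c(y)$ be independent and uniform. Then*
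$$\mathbb E_c\Big[\min_{\hat c}\sum_yp(y)\,\mathbf 1\{\hat c(f(y))\ne c(y)\}\Big]\ge\frac12\sum_yp(y)-\frac12\Big(\kappa\sum_yp(y)^2\Big)^{1/2}.$$

*Proof.* The minimum equals
$$\frac12\sum_yp(y)-\frac12\sum_z\Big|\sum_{y:f(y)=z}(-1)^{c(y)}p(y)\Big|.$$
The $z$-th absolute value has mean at most $\big(\sum_{f(y)=z}p(y)^2\big)^{1/2}$. Apply the Cauchy–Schwarz inequality to the sum over $z$. ∎

Randomised guesses cannot improve on this minimum.

**Part (a).** Fix $\phi$ and draw $c$ uniformly. Consider a path with no surprising transition that ends at $s$ and does not stop there. Given this path, the next proposal depends on the next state $y$ only through $\phi(y)$.

Apply Lemma 3 with $f=\phi$ and $p(y)=P_0(y|s)\mathbf 1\{P_0(y|s)<1/b\}$, for which $\sum_yp(y)^2\le1/b$. On average over $c$, even the best policy meets a surprising transition and then proposes wrongly with probability at least
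$$\tfrac12\sum_yp(y)-\tfrac12\sqrt{k/b}.$$

These events are disjoint for different paths. The path probabilities do not depend on $c$, and they sum to at most $H$. Their sum weighted by $\sum_yp(y)$ equals $J^\star-J_b^\star$. So the claimed bound holds on average over $c$ and $\phi$, and hence for some fixed $c$.

**Part (b).** Let $P_0$ move from $s_1$ through $\ell=\lceil H\rceil$ layers of $d$ states each, choosing uniformly in every layer. The states of the last layer are absorbing. In each layer, half of the states have bit 0 and half have bit 1.

Let $f_i$ be $1/d$ times the number of labels carried by states of both bits in layer $i$. Given $\phi$ and the past, the proposal in layer $i$ is wrong with probability at least $f_i$. The $f_i$ are independent, and since $d\le k$,
$$\mathbb Ef_i=\frac kd\big(1-(1-1/k)^{d/2}\big)^2\ge\frac{d}{16k}.$$

For $H\ge2$ we have $\gamma\ge1/2$ and $\gamma^H\ge1/4$. The episode therefore reaches layer $\ell$ with probability $\gamma^\ell\ge1/8$. The loss is at least
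$$\tfrac18\big(1-e^{-dH/(16k)}\big)\ge\tfrac1{16}\min\{1,dH/(16k)\}.$$

**Part (c).** Let $P_0$ descend a binary tree of depth $h$ uniformly at random. At a leaf $v$, it stays with probability $\gamma$, and otherwise moves to an absorbing state $v'$ that belongs to $v$ alone. With the failure state, there are $3\cdot2^h$ states. Draw the bits $c(v')$ uniformly, and set all other bits to zero.

Let $\ell=\lfloor H\rfloor$. Consider the event that the chain reaches a leaf $v$, stays there at least $\ell$ times, and then moves to $v'$, all before stopping. Its probability is
$$\gamma^{h+2\ell}\,\frac{\gamma}{1+\gamma}\ge\frac1{192}.$$

Given this event and the time of arrival at $v'$, the leaf is uniform. The first proposal at $v'$ depends on the leaf only through $(\phi(v),\phi(v'))$. Apply Lemma 3 with $\kappa=k^2$ and $p\equiv2^{-h}$. On average over $c$, this proposal is wrong with probability at least $\frac12-\frac12k2^{-h/2}\ge\frac14$.

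The average loss is thus at least $1/768$, and some fixed $c$ has at least this loss. ∎
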